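# Aperiodic Neighbour Sampling: The Optimal Sampling Budget for Federated Linear GCNs with Commuting Feature Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated graph learning, devices save bandwidth by re-using remote embeddings between two cross-device neighbour samplings. We ask how few samplings suffice when the update rule is left unchanged and the sampling intervals are arbitrary. We answer the question for linear GCNs with squared loss and exact gradients, assuming that two feature moment matrices are symmetric and commute. The answer depends on the condition number $\kappa$ and a coupling ratio $\rho$. For fixed $\rho$, each digit of accuracy costs $\Theta(1)$ samplings if $\rho<2$, $\Theta(\log\kappa)$ if $\rho=2$, and $\Theta(\kappa^{\alpha})$ if $\rho>2$. Here $\alpha\in(0,\frac12)$ solves $\mathrm{Re}\,\mathrm{Li}_{1-\alpha}(\frac{\rho}{\rho-1})=0$, where $\mathrm{Li}$ is the polylogarithm. For $\rho>2$, periodic sampling needs $\Theta(\kappa)$ samplings, and monotone schedules that amplify errors at most polynomially need $\kappa/\mathrm{polylog}\,\kappa$. Our optimal schedule has polynomial amplification and uses the optimal order of training iterations. Without commutation, we prove an upper bound of $O(\kappa^{0.87})$.**

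***Index Terms*—Graph Neural Network, Federated Learning, Stale Embeddings, Sampling Schedule**

## I. Introduction

When a Graph Convolutional Network (GCN) is trained on a graph spread over several devices, each device needs embeddings of nodes stored elsewhere. Du and Wu [1] measured that fetching them takes several times longer than the training computation. They proposed to sample across devices once every $\tau$ iterations and to re-use the received information in between. They also allocated a fixed budget of samplings by optimizing a convergence bound, which gives intervals that shrink with the loss.

This leaves open what a sampling budget can achieve. *Over all sequences of intervals, how many samplings are needed to reach a given accuracy?*

The difficulty comes from overshooting. While remote embeddings are frozen, a device corrects its whole prediction error through its local neighbours. The parameters are shared, so at the next sampling the remote embeddings move as well. If local and remote features are correlated, the correction is applied up to $\rho$ times, for a ratio $\rho$ defined below. When $\rho>2$, a long interval can increase the error. Yet long intervals are the only way to make fast progress per sampling in directions of small curvature.

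We resolve this conflict for linear GCNs with squared loss, under Assumptions 1–3 of Sec. III. Our contributions are the following.

▷ We determine the optimal budget, up to constants depending on $\rho$. For $\rho>2$ and relative error $\epsilon$, it is $\Theta(\kappa^{\alpha(\rho)}\ln\frac1\epsilon)$, against $\Theta(\kappa\ln\frac1\epsilon)$ for the best periodic schedule. As $\rho$ varies, the exponent takes every value in $(0,\frac12)$. It always lies below the exponent $\frac12$ of Chebyshev acceleration. The lower bound also covers adaptive schedules.

▷ We attain the optimum with power-law intervals in bit-reversed order. This schedule is also order-optimal in the number of training iterations, and it tolerates mini-batch noise when the batch size is polynomially large in $\kappa$.

▷ For $\rho>2$, we give a tight trade-off between the budget and the error amplification of monotone schedules. With polynomial amplification, they gain only a polylogarithmic factor over periodic sampling.

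▷ We show that periodic sampling remains polynomially suboptimal for $\rho>2$ when the commutation assumption is dropped. We do not determine the optimal exponent in that case.

## II. Preliminaries

We consider a linear GCN [2]. Node $v$ has feature vector $x_v$ and embedding $x_v^\top w$. Its output is $z_v=\sum_{v'}P_{vv'}x_{v'}^\top w$, where $P$ is the sampled propagation matrix. For an output node with label $y$, write
$$\sum_{v'}P_{vv'}x_{v'}=a+r,$$
where $a$ collects the nodes on the same device and $r$ collects the others.

At a cross-device sampling, remote devices return embeddings computed with the current parameter $\bar w$. Until the next sampling, the requesting device predicts $a^\top w+r^\top\bar w$ and differentiates only the local term. This is our formalization of the embedding re-use described in [1]; the convergence theorem there is stated through sampled propagation matrices instead. Parameter synchronization is cheap [1], so we let it occur at every iteration. With squared loss, the update is
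$$w_{t+1}=w_t-\eta\,\mathbb E\big[a\,(a^\top w_t+r^\top\bar w-y)\big].\tag{1}$$
The expectation is over the distribution of training triples $(a,r,y)$. Mini-batches are treated in Corollary 5.

Define
$$H=\mathbb E[aa^\top],\qquad G=\mathbb E[a(a+r)^\top],\qquad w^*=G^{-1}\mathbb E[ay].$$
The point $w^*$ is a fixed point of (1), whatever the intervals are. A *schedule* is a sequence of positive integers $\tau_1,\tau_2,\dots$, where the $l$-th sampling is followed by $\tau_l$ iterations. Let $e_l$ be $w-w^*$ at the end of the $l$-th interval. Unrolling (1) gives
$$e_l=M_{\tau_l}e_{l-1},\qquad M_\tau=I-\eta\sum_{i=0}^{\tau-1}(I-\eta H)^i\,G.\tag{2}$$

## III. Scheduling Cross-Device Neighbour Sampling

We work under three assumptions.

**Assumption 1.** *$\mu I\preceq H\preceq LI$, with $\mu>0$ and $\kappa=L/\mu\ge4$.*

**Assumption 2.** *$G$ is symmetric and $H\preceq G\preceq\rho H$ for a coupling ratio $\rho>1$.*

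The inequality $H\preceq G$ says that local and remote features are non-negatively correlated.

**Assumption 3.** *$GH=HG$.*

For example, suppose that features are random with $\mathbb E[x_vx_{v'}^\top]=K_{vv'}\Sigma$ for scalars $K_{vv'}\ge0$. Then $H$ and $G$ are multiples of $\Sigma$ for every graph, partition and sampling strategy chosen independently of the features. Hence Assumptions 2 and 3 hold for some $\rho$.

We call an instance *admissible* if it satisfies Assumptions 1–3. Every diagonal $H\succ0$ with $G=\theta H$ arises from disjoint edges on two devices. Edge $i$ joins a labelled node, whose feature $x_i$ lies along the $i$-th axis, to an unlabelled remote node with feature $(\theta-1)x_i$.

On an admissible instance, $H$ and $G$ have a common orthonormal eigenbasis, with eigenvalues $\lambda\in[\mu,L]$ and $\theta\lambda$, where $\theta\in[1,\rho]$. The corresponding eigenvalue of $M_\tau$ is $\phi_\theta(\tau u)$, with
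$$\phi_\theta(x)=1-\theta+\theta e^{-x},\qquad u=-\ln(1-\eta\lambda).\tag{3}$$
We write $f_\theta=\ln|\phi_\theta|$. Note that $1-\theta\le\phi_\theta(x)\le e^{-x}$ for $x\geq0$.

Throughout, $0<\epsilon\le\frac14$. The positive constants $c,C$, and those in $O,\Omega,\Theta$, depend only on $\rho$. Proofs are deferred to the Appendix.

### A. Case with a fixed interval

**Theorem 1.** *With the best constant interval $\tau$ and the best $\eta\in(0,1/L]$, the number of samplings needed to ensure $\|e_l\|\le\epsilon\|e_0\|$ on all admissible instances is*
$$\Theta\big(\ln\tfrac1\epsilon\big)\ \text{ if }\rho<2,\qquad \Theta\big(\tfrac{\kappa}{\ln\kappa}\ln\tfrac1\epsilon\big)\ \text{ if }\rho=2,\qquad \Theta\big(\kappa\ln\tfrac1\epsilon\big)\ \text{ if }\rho>2.$$

For $\rho>2$, a fixed interval therefore saves only a constant factor over sampling at every iteration.

### B. Case with arbitrary intervals

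Suppose that the number of intervals longer than $\tau$ is proportional to $\tau^{-\beta}$. The sum $\sum_lf_\rho(\tau_lu)$ then resembles a multiple of $u^\beta I_\rho(\beta)$, where
$$I_\theta(\beta)=\int_0^\infty f_\theta(x)\,x^{-\beta-1}\,dx,\qquad0<\beta<1.$$
This suggests that the heaviest usable tail is the one at which $I_\rho$ vanishes.

**Lemma 2.** *For $\rho>2$, the function $I_\rho$ has a unique zero $\alpha=\alpha(\rho)$ in $(0,1)$. Equivalently,*
$$\mathrm{Re}\,\mathrm{Li}_{1-\alpha}\Big(\frac{\rho}{\rho-1}\Big)=0.\tag{4}$$
*The map $\rho\mapsto\alpha(\rho)$ is an increasing bijection from $(2,\infty)$ onto $(0,\frac12)$. Moreover, $I_\theta(\alpha(\rho))<0$ for $1<\theta<\rho$.*

Define
$$\Gamma=\begin{cases}1,&\rho<2,\\ \ln\kappa,&\rho=2,\\ \kappa^{\alpha(\rho)},&\rho>2.\end{cases}$$

**Theorem 3.** *For every budget $\Lambda$, there is an admissible instance and an initial error $e_0\ne0$ with the following property. Every schedule with $l\le\Lambda$ intervals, run with any learning rates $\eta_t\in(0,1/L]$, satisfies*
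$$\|e_l\|\ge\tfrac12e^{-C\Lambda/\Gamma}\|e_0\|.$$
*Hence relative error $\epsilon$ requires $\Omega(\Gamma\ln\frac1\epsilon)$ samplings.*

The instance is fixed before the schedule. The bound thus applies to online rules that observe the loss, and even to rules that know the instance.

### C. Unified schedule

Algorithm 1 matches this bound in all three regimes. Its integers $m$ and $R$ depend only on $\rho$ and are fixed in the proof. We write $\mathrm{rev}_k(i)$ for the integer obtained by reversing the $k$ binary digits of $i$.

> **Algorithm 1: Aperiodic neighbour sampling**
>
> Set $\eta=1/(2\rho L)$ and repeat the following cycle.
>
> **if** $\rho<2$: use one interval of length $\lceil4\kappa\rceil$.
>
> **if** $\rho=2$: use intervals of lengths $1,2,4,\dots,2^{\lceil\log_2(4\kappa)\rceil}$.
>
> **if** $\rho>2$: take the least $k$ with $2^k\ge m(2\rho\kappa)^\alpha$. Put $n=m+2^k$ and $\sigma_j=\lceil(n/j)^{1/\alpha}\rceil$. For $i=0,\dots,2^k-1$, run *stage* $i$, which consists of one interval of length $\sigma_{m+\mathrm{rev}_k(i)}$ followed by $R$ intervals of length $1$.

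**Theorem 4.** *On every admissible instance, Algorithm 1 reaches $\|e_l\|\le\epsilon\|e_0\|$ with $O(\Gamma\ln\frac1\epsilon)$ samplings and $O(\kappa\ln\frac1\epsilon)$ iterations. Moreover, for all $i,l\ge0$,*
$$\|M_{\tau_{i+l}}\cdots M_{\tau_{i+1}}\|\le\kappa^Ce^{-cl/\Gamma}.\tag{5}$$

On the instance $G=H=\mu I$, any $T$ iterations with $\eta_t\le1/L$ leave relative error at least $(1-1/\kappa)^T$. Algorithm 1 is therefore order-optimal in samplings and in iterations simultaneously.

Bound (5) also controls the noise of re-used mini-batches.

**Corollary 5.** *On an admissible instance, suppose that almost surely $\|a\|^2\le L$, $\|a+r\|^2\le D^2L$ with $D\ge1$, and $|y-(a+r)^\top w^*|\le\zeta$. In each interval of Algorithm 1, replace the expectation in (1) by the mean over one fresh batch of $b$ i.i.d. triples. If $b\ge D^2\kappa^C$, then*
$$\big(\mathbb E\|e_l\|^2\big)^{1/2}\le\kappa^C\Big(e^{-cl/\Gamma}\|e_0\|+\frac{\zeta}{\sqrt{Lb}}\Big).$$

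### D. Case with monotone intervals

The *amplification* of a schedule is the largest norm of a product $M_{\tau_{i+l}}\cdots M_{\tau_{i+1}}$, over all runs of consecutive intervals and all admissible instances. It measures how much an error introduced during training can grow. By (5), Algorithm 1 has polynomial amplification.

**Theorem 6.** *Let $\rho>2$. There is a constant $B_0=B_0(\rho)$ such that the following holds for $B_0\le B\le\kappa^\alpha$. Among monotone schedules with a constant $\eta\in(0,1/L]$ and amplification at most $e^B$, the least number of samplings that halves the error on all admissible instances is*
$$\Theta\big(\kappa/B^{1/\alpha-1}\big).$$

Taking $B=O(\ln\kappa)$ gives $\kappa/\mathrm{polylog}\,\kappa$ samplings. A monotone schedule reaches the optimal budget only with amplification $e^{\Omega(\kappa^\alpha)}$. So the interleaving of long and short intervals in Algorithm 1 is necessary.

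### E. Case without commutation

**Theorem 7.** *Under Assumptions 1 and 2 alone, there is an explicit cycle with $\eta=1/(2\rho L)$, $O(\kappa^{0.87})$ samplings and $O(\kappa)$ iterations that halves $\|G^{1/2}e\|$ for every initial error $e$.*

For $\rho>2$, the order-$\kappa$ lower bound of Theorem 1 comes from one-dimensional instances, so it holds in this norm as well.

## IV. Evaluation

We evaluate the exponent numerically and report no training experiments. Table I is not used in the proofs.

TABLE I: Exponent of $\kappa$ in the sampling budget

| $\rho$ | 3 | 4 | 8 | 16 | 100 |
|---|---|---|---|---|---|
| Best periodic schedule | 1 | 1 | 1 | 1 | 1 |
| Best schedule, $\alpha(\rho)$ (rounded) | 0.17 | 0.24 | 0.35 | 0.41 | 0.47 |

To see which ratios occur, let an output node average $d$ sampled neighbours, each independently local with probability $1/N$. Let their features have second moment $\Sigma$ and pairwise cross moment $\gamma\Sigma$. Then
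$$H=\frac{1+(d-1)\gamma/N}{Nd}\,\Sigma,\qquad G=\frac{1+(d-1)\gamma}{Nd}\,\Sigma,\qquad \rho=\frac{1+(d-1)\gamma}{1+(d-1)\gamma/N}.$$
Take $N=16$ devices and fan-out $d=15$, as in [1]. Then $\rho>2$ as soon as $\gamma>4/49$, and $\rho=8$ at $\gamma=1$. A weak correlation between neighbours already puts this model in the regime $\rho>2$.

## V. Related Work

Du and Wu [1] derive their intervals from an upper bound on a non-convex objective, following the error–runtime analysis of Wang and Joshi [3]. Li *et al.* [4] similarly synchronize embeddings more often as training proceeds. Chai *et al.* [5] prove convergence with periodically synchronized representations. Guo *et al.* [6] obtain an $O(T^{-1/2})$ stationarity rate with $O(T^{3/4})$ communication rounds. These results cover more general networks than ours, but they give sufficient conditions and do not identify the best possible schedule.

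Iteration (2) is a two-stage iterative method. The classical theory [7], [8] gives convergence when the outer splitting converges, which corresponds to $\rho<2$. Weissmann *et al.* [9] optimize target update periods in Q-learning, where the outer map also contracts. The closest dynamics appear in Khaled *et al.* [10], who write down the factor (3) for Local SGD on quadratics with outer learning rate $\theta$. Their guarantee requires $\eta L(1+(\theta-1)_+\tau)\le\frac14$, which excludes our long intervals. Our theorems also apply to that noise-free iteration with a fixed outer learning rate.

Acceleration by scheduling goes back to Young [11], whose step sizes give $\sqrt\kappa$ on quadratics. Stabilizing a schedule by a fractal order is due to Lebedev and Finogenov [12], and Agarwal *et al.* [13] bound its consecutive products. We borrow that idea, using van der Corput's bit reversal. Our cycle for $\rho=2$ parallels the geometric parameters of alternating direction methods [14]. The recursion in Theorem 7 follows the silver schedule of Altschuler and Parrilo [15]. Integrating a log-modulus against a power weight, as in Theorem 3, is a device from the $\cos\pi\rho$ theorem for entire functions [16]. To our knowledge, the exponent (4), its optimality and the trade-off in Theorem 6 are new.

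## VI. Conclusion

For linear GCNs under Assumptions 1–3, we have determined the order of the sampling budget for periodic, monotone and arbitrary schedules. Above coupling ratio 2, the best arbitrary schedule is polynomially better than every periodic schedule and every monotone schedule with polynomial amplification.

Our lower bounds concern scheduling of the update (1), and changing the update can avoid them. For instance, scaling the displacement of each long interval by $1/\rho$ gives a contraction independent of $\kappa$. We have not optimized the constants. The optimal exponent without commutation, and the extension to non-linear GCNs, remain open.

## Appendix

We repeatedly use the following facts. If $\eta=1/(2\rho L)$, then
$$\frac1{2\rho\kappa}\le u\le\frac1\rho,\qquad\frac12\le\phi_\theta(u)=1-\theta\eta\lambda\le e^{-u}.\tag{6}$$

### A. Proof of Lemma 2

Let $\chi_\theta(y)=-\ln(1-y/\theta)$, so that $\phi_\theta(\chi_\theta(y))=1-y$. Put $W(y)=(\chi_\theta(1)/\chi_\theta(y))^\beta$ for $0<y<\theta$, and $W(y)=0$ for $y\ge\theta$. Substituting $x=\chi_\theta(y)$ and integrating by parts gives
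$$J(\theta,\beta):=\beta\chi_\theta(1)^\beta I_\theta(\beta)=\mathrm{PV}\!\int_0^\infty\frac{W(y)}{y-1}\,dy.$$

Increasing $\beta$ raises $W$ on $(0,1)$ and lowers it on $(1,\theta)$. So $J$ is strictly decreasing in $\beta$.

Next, $d\ln\chi_\theta/d\ln y$ is the mean of $k\ge1$ under weights proportional to $(y/\theta)^k/k$. This mean is strictly increasing in $y/\theta$ and tends to $1$ as $y/\theta\to0$. Increasing $\theta$ therefore lowers $W$ on $(0,1)$ and raises it on $(1,\infty)$, with limit $y^{-\beta}$. So $J$ is strictly increasing in $\theta$.

The function $J$ is continuous, and monotone convergence gives
$$J(\theta,0^+)=\ln(\theta-1),\qquad J(\infty,\beta)=\mathrm{PV}\!\int_0^\infty\frac{y^{-\beta}}{y-1}\,dy=\pi\cot\pi\beta.$$
For $\rho>2$ we obtain $J(\rho,0^+)>0>J(\rho,\frac12)$. For $\beta\in(0,\frac12)$ we obtain $J(2,\beta)<0<J(\infty,\beta)$. Together with monotonicity, these prove every claim except (4).

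Finally, let $z=\rho/(\rho-1)$. Then $f_\rho'(x)=1/(e^x/z-1)$. Integration by parts and the integral representation of the polylogarithm give
$$\beta I_\rho(\beta)=\mathrm{PV}\!\int_0^\infty\frac{x^{-\beta}\,dx}{e^x/z-1}=\Big(\int_0^\infty x^{-\beta}e^{-x}dx\Big)\,\mathrm{Re}\,\mathrm{Li}_{1-\beta}(z).\qquad∎$$

For $\rho>2$ and $\alpha=\alpha(\rho)$, define
$$F_\theta(X)=\int_0^Xf_\theta(x)x^{-\alpha-1}dx,\qquad\Phi_\theta(X)=\alpha X^\alpha F_\theta(X).$$

**Lemma 8.** *Let $\rho>2$. There is $c_0=c_0(\rho)>0$ such that, for all $\theta\in[\frac32,\rho]$:*

*(a) $-CX\le\Phi_\theta(X)<0$ for $X>0$;*

*(b) $\Phi_\theta(X)\le-c_0$ for $X\ge1$;*

*(c) $\Phi_\rho(X)\ge-\ln(\rho-1)$ for $X>0$.*

*Proof.* The function $f_\theta$ is first negative and then, if $\theta>2$, positive. Thus $F_\theta$ decreases from $0$ and then possibly increases. By Lemma 2, $F_\theta(\infty)\le0$, with equality only for $\theta=\rho$. Hence $F_\theta<0$ on $(0,\infty)$, and its maximum over any interval is at an endpoint. Uniformly in $\theta$, we have $|f_\theta(x)|\le Cx$ near $0$ and $\int_0^\infty|f_\theta|x^{-\alpha-1}dx\le C$. This proves (a).

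For (b), let $\rho'=(2+\rho)/2$. If $\theta\le\rho'$, continuity in $\theta$ and compactness give $F_\theta(X)\le\max\{F_\theta(1),F_\theta(\infty)\}\le-c$. For $\theta\ge\rho'$, fix $X_0\ge1$ such that $f_\theta\ge c$ on $[X_0,\infty)$. For $X\ge X_0$,
$$F_\theta(X)\le-\int_X^\infty f_\theta(x)x^{-\alpha-1}dx\le-cX^{-\alpha}/\alpha.\tag{7}$$
On $[1,X_0]$, the endpoint bound and compactness apply again.

For $\theta=\rho$, the first inequality in (7) is an equality for all $X$. Since $f_\rho\le\ln(\rho-1)$, this gives (c). ∎

### B. Proof of Theorem 3

Scale so that $L=1$, and take $G=\rho H$. An interval with learning rates $\eta_t$ multiplies the component at eigenvalue $\lambda$ by $\phi_\rho(\psi(\lambda))$, where $\psi(\lambda)=-\sum_t\ln(1-\eta_t\lambda)$. Put $s=\sum_t\eta_t$. For $0<\lambda\le\frac12$,
$$s\le\psi(\lambda)/\lambda\le\psi'(\lambda)\le s/(1-\lambda).\tag{8}$$

**Lemma 9.** *If $\rho>2$ and $2/\kappa\le\lambda_1\le\frac12$, then*
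$$\int_{1/\kappa}^{\lambda_1}f_\rho(\psi(\lambda))\,\lambda^{-\alpha-1}d\lambda\ge-C\lambda_1^{-\alpha}\min\{1,s\lambda_1\}.$$

*Proof.* Substitute $x=\psi(\lambda)$. Then $\lambda^{-\alpha-1}d\lambda=\omega\,x^{-\alpha-1}dx$, with $\omega=(\psi/\lambda)^{\alpha+1}/\psi'$. By (8) and $\alpha<\frac12$,
$$1-\lambda\le\omega/s^\alpha\le(1-\lambda)^{-\alpha}\le1+\lambda.$$
Since $\lambda\le x/s$, we get $|\omega-s^\alpha|\le s^{\alpha-1}x$. Let $X=\psi(\lambda_1)\in[s\lambda_1,2s\lambda_1]$. The integral is at least
$$s^\alpha F_\rho(X)-s^\alpha F_\rho(\psi(1/\kappa))-s^{\alpha-1}\int_0^X|f_\rho(x)|x^{-\alpha}dx.$$
By Lemma 8, the first term is at least $-C\lambda_1^{-\alpha}\min\{1,X\}$, and $-F_\rho(\psi(1/\kappa))\ge0$. The function $f_\rho$ is $O(x)$ near $0$ and is bounded apart from one logarithmic singularity. The last integral is therefore at most $CX^{1-\alpha}\min\{1,X\}$. Using $X\le s$ completes the proof. ∎

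In each regime we now choose a probability measure $\nu$ on $[1/\kappa,\frac12]$ such that every interval satisfies
$$\int f_\rho(\psi(\lambda))\,d\nu(\lambda)\ge-C/\Gamma.\tag{9}$$

- For $\rho>2$, take $d\nu\propto\lambda^{-\alpha-1}d\lambda$. The normalizing constant is at least $c\kappa^\alpha$, so Lemma 9 gives (9).
- For $\rho=2$, take $d\nu\propto d\lambda/\lambda$, with normalizing constant $\ln(\kappa/2)$. By (8), $d\lambda/\lambda\le dx/x$. Also $\int_0^\infty|f_2(x)|\,dx/x<\infty$.
- For $\rho<2$, take $d\nu\propto d\lambda/\lambda$ on $[\frac14,\frac12]$. Use $\int_{s/4}^s|f_\rho(x)|\,dx/x\le C$.

Let $p(\lambda)$ be the product of the factors of at most $\Lambda$ intervals. Jensen's inequality and (9) give $\int|p|\,d\nu\ge e^{-C\Lambda/\Gamma}$.

Each factor has modulus at most $\rho$. On $[1/\kappa,\frac12]$, its derivative has modulus at most $2\rho se^{-s/\kappa}\le2\rho\kappa$. All such $p$ therefore share the Lipschitz constant $2\kappa\Lambda\rho^\Lambda$. Moving the mass of $\nu$ to a fine grid gives one finitely supported $\nu'$ with $\int|p|\,d\nu'\ge\frac12e^{-C\Lambda/\Gamma}$ for all of them.

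Let $H$ be diagonal with the grid points as eigenvalues, and let the coordinates of $e_0$ be the square roots of their masses. Then $\|e_0\|=1$ and $\|e_l\|=(\int p^2d\nu')^{1/2}\ge\int|p|\,d\nu'$. ∎

### C. Proof of Theorem 1

For $\rho<2$, and for bounded $\kappa$, the lower bounds follow from Theorem 3. Otherwise take $\theta=\rho$ and put $q=(1-\eta L)^\tau$. The factor at $\lambda=L$ is $1-\rho+\rho q$. Since $(1-\eta\mu)^\tau\ge q^{1/\kappa}$, the factor at $\lambda=\mu$ is at least $1-\rho\ln(1/q)/\kappa$.

If $\rho>2$, convergence at $L$ forces $q>1-2/\rho$, so the factor at $\mu$ is at least $1-C/\kappa$. If $\rho=2$ and $q\le1/\kappa$, the factor at $L$ has modulus at least $1-2/\kappa$. If $\rho=2$ and $q>1/\kappa$, the factor at $\mu$ is at least $1-2\ln\kappa/\kappa$. These give the lower bounds.

For the upper bounds, take $\eta=1/(2\rho L)$ and use (6).

- If $\rho>2$, then $\tau=1$ puts all factors in $[\frac12,e^{-1/(2\rho\kappa)}]$.
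- If $\rho=2$, then $\tau=\lfloor\ln\kappa\rfloor$ puts them in $[-1+2\kappa^{-1/2},e^{-\tau/(4\kappa)}]$.
- If $\rho<2$, then $\tau=\lceil4\kappa\rceil$ puts them in $[1-\rho,e^{-1}]$. ∎

### D. Proof of Theorem 4

The main step compares a sum over intervals with an integral. Its additive error must stay bounded despite the singularity of $f_\theta$.

**Lemma 10.** *Let $\rho>2$, $\theta\in[\frac32,\rho]$ and $0<u\le1/\rho$. Put $x(t)=u(n/t)^{1/\alpha}$ and $\sigma_j=\lceil(n/j)^{1/\alpha}\rceil$. There is $C_1=C_1(\rho)\ge\ln\rho$ such that, for every $n$ and every arithmetic progression $1\le j_1<\dots<j_p\le n$ with difference $h$ and $p\ge2$,*
$$\sum_{i=1}^pf_\theta(\sigma_{j_i}u)\le\frac{j_1\Phi_\theta(x(j_1))+C_1\,j_p\,x(j_p)}{h}+C_1.$$

*Proof.* Put $\delta=\rho u\le1$ and $g(t)=\ln(|\phi_\theta(x(t))|+\delta)$. The function $\phi_\theta$ is $\rho$-Lipschitz on $[0,\infty)$, and $|\sigma_ju-x(j)|\le u$. Hence $f_\theta(\sigma_ju)\le g(j)$.

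*Step 1: isolating the singularity.* The zero of $\phi_\theta$ is $x^*=\ln\frac{\theta}{\theta-1}\ge1/\rho$. It is reached at $t_0=n(u/x^*)^\alpha\le n\delta^\alpha$. Write
$$|\phi_\theta(x(t))|=\Delta(t)e^{\gamma(t)},\qquad\Delta(t)=\min\{1,|t/t_0-1|\}.$$
We claim that $\gamma$ has modulus and total variation at most $C$. In the variable $v=t/t_0$, the left side is $|\phi_\theta(x^*v^{-1/\alpha})|$. On each of $(0,\frac12]$ and $[2,\infty)$, its logarithm and $\ln\Delta$ are monotone and bounded. On $[\frac12,2]$, the quotient $\phi_\theta(x^*v^{-1/\alpha})/(v-1)$ is smooth and non-zero. Compactness in $\theta$ makes these bounds uniform, which proves the claim.

Now $g=\ell+\tilde\gamma$, where
$$\ell=\ln(\Delta+\delta),\qquad\tilde\gamma=\ln(qe^\gamma+1-q),\qquad q=\frac{\Delta}{\Delta+\delta}.$$
The function $q$ takes values in $[0,1]$ and has total variation at most $2$. So $\tilde\gamma$ has total variation at most $C$.

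*Step 2: the trapezoid rule.* The function $\ell$ is concave on each side of $t_0$. On a cell $[j_i,j_{i+1}]$ whose interior avoids $t_0$, the average of its endpoint values is thus at most its mean over the cell.

On the remaining cell, if there is one, $\Delta(t)\ge\frac{|t-t_0|}{h}\max_{\rm cell}\Delta$. Hence $\ell(t)\ge\max_{\rm cell}\ell+\ln\frac{|t-t_0|}{h}$, and the endpoint average exceeds the mean by at most $1+\ln2$.

For $\tilde\gamma$, the errors over all cells sum to at most its total variation. Since also $g\le\ln(\rho+1)$ at $j_1$ and $j_p$,
$$\sum_{i=1}^pg(j_i)\le\frac1h\int_{j_1}^{j_p}g(t)\,dt+C.$$

*Step 3: the integral.* The non-negative difference $g(t)-f_\theta(x(t))$ is at most $\ln(1+C\delta/\Delta(t))$. Its integral over $(0,n)$ is at most
$$C\delta n+2t_0\int_0^1\ln(1+C\delta/v)\,dv\le C\delta n\big(1+\delta^\alpha\ln(e/\delta)\big)\le Cnu\le Cj_px(j_p).$$
The last step holds because $t\,x(t)$ decreases and equals $nu$ at $t=n$. Finally, the substitution $x=x(t)$ gives
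$$\int_{j_1}^{j_p}f_\theta(x(t))\,dt=j_1\Phi_\theta(x(j_1))-j_p\Phi_\theta(x(j_p)).$$
By Lemma 8(a), $-j_p\Phi_\theta(x(j_p))\le Cj_px(j_p)$. ∎

*Proof of Theorem 4.* If $\rho\le2$, every factor has modulus at most $1$. For $\rho<2$, one cycle contracts by $\max\{\rho-1,e^{-1}\}$. For $\rho=2$, by (6), each cycle contains an interval with $\tau u\in[\frac12,1]$. Its factor lies in $[2/e-1,e^{-1/2}]$. All claims follow in these two cases.

Let $\rho>2$, and fix
$$R=\lceil2^{1+1/\alpha}C_1\rceil,\qquad m=\lceil(C_1+\ln2)/c_0\rceil.$$
By (6) and the choice of $k$, we have $x(m)\ge1$. If $\theta\le\frac32$, all factors have modulus at most $1$, and the factor of $\sigma_m$ has modulus at most $\frac12$. It remains to bound the products for $\theta\in[\frac32,\rho]$.

Call a set of $p=2^s$ consecutive stages a *block* if its first index is divisible by $p$. Under $i\mapsto m+\mathrm{rev}_k(i)$, a block becomes an arithmetic progression with difference $h=2^k/p$. If $p\ge2$, then $j_p\ge n-h\ge n/2$ and $n/h\le2p$. Therefore
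$$C_1j_px(j_p)/h\le Rpu.$$
By (6), the $Rp$ unit intervals of the block contribute at most $-Rpu$ to the log-modulus. Lemma 10 then bounds the log-modulus of the block's product by
$$j_1\Phi_\theta(x(j_1))/h+C_1\le C_1.\tag{10}$$
The bound $C_1$ also holds for $p=1$, since $f_\theta\le\ln\rho$.

For the whole cycle, $h=1$ and $j_1=m$. By Lemma 8(b), the left side of (10) is at most $-c_0m+C_1\le-\ln2$. So every cycle halves the error. A cycle has $(R+1)2^k=O(\kappa^\alpha)$ intervals, and its number of iterations is at most
$$(R+1)n+n^{1/\alpha}\sum_{j\ge1}j^{-1/\alpha}=O(\kappa).$$

For (5), a run of consecutive intervals consists of full cycles and at most two partial cycles. Each partial cycle splits into at most $2k+2$ blocks and at most two partial stages. Its product thus has modulus at most $e^{(2k+4)C_1}\le\kappa^C$. Each full cycle contributes a factor of at most $\frac12$. ∎

### E. Proof of Corollary 5

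Let hats denote batch means, and put $\hat\Psi=\eta\sum_{i<\tau}(I-\eta\hat H)^i$. One interval maps $e$ to
$$(I-\hat\Psi\hat G)e+\hat\Psi\xi,$$
where $\xi$ is the batch mean of the centred vector $a(y-(a+r)^\top w^*)$.

The root mean squares of $\|\hat H-H\|_F$, $\|\hat G-G\|_F$ and $\|\xi\|$ are at most $L/\sqrt b$, $DL/\sqrt b$ and $\zeta\sqrt{L/b}$, respectively. Since $0\preceq\eta\hat H\preceq I$, we have $\|\hat\Psi\|\le\eta\tau$, and $\hat\Psi$ differs from its exact version by at most $\eta^2\tau^2\|\hat H-H\|$. All intervals have $\tau\le C\kappa$.

Put $E_l=(\mathbb E\|e_l\|^2)^{1/2}$. The next batch is independent of $e_l$, so $e_{l+1}-M_{\tau_{l+1}}e_l$ has root mean square at most $\delta_1E_l+\delta_2$, where
$$\delta_1=CD\kappa^2/\sqrt b,\qquad\delta_2=C\kappa\zeta/\sqrt{Lb}.$$
Write the right side of (5) as $Qq^l$. Then
$$E_l\le Z_l:=Qq^lE_0+Q\sum_{i<l}q^{l-1-i}(\delta_1E_i+\delta_2),\qquad Z_{l+1}\le(q+Q\delta_1)Z_l+Q\delta_2.$$
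The condition on $b$ ensures $Q\delta_1\le(1-q)/2$. Hence $E_l\le Q(\frac{1+q}2)^lE_0+2Q\delta_2/(1-q)$, and $1-q\ge c/\Gamma$ gives the claim. ∎

### F. Proof of Theorem 6

*Lower bound.* Take $L=1$ and $\theta=\rho$, and let the schedule have $\Lambda$ intervals. Call an interval *long* if $\eta\tau\ge s_0:=\ln\frac{2\rho}{\rho-2}$. At $\lambda=1$, its factor has modulus at least $\rho-1-\rho e^{-s_0}=\rho/2>1$. In a monotone schedule the long intervals are consecutive, so there are at most $CB$ of them.

Sum Lemma 9 over all intervals. The product of the factors has modulus at most $\frac12$ for every $\lambda\in[1/\kappa,1]$. Hence, for $2/\kappa\le\lambda_1\le\frac12$,
$$c\kappa^\alpha\le B\lambda_1^{-\alpha}+\Lambda\lambda_1^{1-\alpha}.$$
Take $\lambda_1=(C'B)^{1/\alpha}/\kappa$, with $C'$ so large that $\lambda_1\ge2/\kappa$ and the first term on the right is at most $c\kappa^\alpha/2$. If $\lambda_1\le\frac12$, we obtain $\Lambda=\Omega(\kappa B^{1-1/\alpha})$.

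Otherwise $B=\Omega(\kappa^\alpha)$, so $\kappa B^{1-1/\alpha}=O(\kappa^\alpha)$. Summing (9) gives $\Lambda=\Omega(\kappa^\alpha)$, which suffices.

*Upper bound.* Take $\eta,m,n$ from Algorithm 1, and let $j^*=\min\{n,\lfloor B/\ln\rho\rfloor\}$. For large $B_0$, we have $j^*>m$ and $j^*=\Theta(B)$. Use the intervals $\sigma_m,\dots,\sigma_{j^*}$, followed by $\lceil C_1n^{1/\alpha}(j^*)^{1-1/\alpha}\rceil$ unit intervals.

This schedule is non-increasing and has amplification at most $\rho^{j^*}\le e^B$. Its length is $O(\kappa B^{1-1/\alpha})$, because $B\le\kappa^\alpha$. For $\theta\ge\frac32$, the unit intervals cancel the term $C_1j^*x(j^*)$ in Lemma 10 with $h=1$. This leaves at most $-c_0m+C_1\le-\ln2$. For $\theta\le\frac32$, the interval $\sigma_m$ halves the error and no interval increases it. ∎

### G. Proof of Theorem 7

Put $A=\eta G$ and $R_t=(I+tA)^{-1}$. Define the symmetric matrix
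$$S_\tau=A^{1/2}M_\tau A^{-1/2}=I-A^{1/2}\sum_{i<\tau}(I-\eta H)^iA^{1/2}.$$
For $h\in[0,1]$ we have $(\tau^{-1}+h)^{-1}\le\sum_{i<\tau}(1-h)^i\le\tau$. Since $\eta H\preceq A$ and inversion reverses the matrix order,
$$I-\tau A\preceq S_\tau\preceq R_\tau.\tag{11}$$
This also holds for $S_0=I$.

Call a symmetric matrix $T$ *$t$-good* if $I-tA\preceq T\preceq R_t$ and $T\succeq-\frac12R_t$. Since $A\preceq\frac12I$, the matrix $S_1=I-A$ is $1$-good.

We claim that if $T$ is $t$-good and $\tau=\gamma t$ with $0\le\gamma\le\frac29$, then $T'=TS_\tau T$ is $t'$-good for $t'=(2+\gamma)t$.

Let $Y=I-T$, so $0\preceq Y\preceq tA$. The matrix $U=R_t^{-1/2}TR_t^{-1/2}$ has spectrum in $[-\frac12,1]$, so $U^2\preceq\frac12(U+I)$. Equivalently,
$$T^2+tTAT\preceq\tfrac12(T+R_t).$$
We have $T\preceq R_t$, and also $R_t\preceq(I+Y)^{-1}\preceq T+Y^2$. These yield, respectively,
$$tTAT\preceq R_t,\qquad tTAT\preceq Y-\tfrac12Y^2.\tag{12}$$

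We check the three conditions using (11) and (12). First,
$$I-T'\preceq I-T^2+\gamma tTAT\preceq(2+\gamma)(Y-\tfrac12Y^2)\preceq t'A.$$
Second, since $R_t\preceq(2+\gamma)R_{t'}$ and $\gamma(2+\gamma)\le\frac12$,
$$T'\succeq-\gamma tTAT\succeq-\gamma R_t\succeq-\tfrac12R_{t'}.$$
Third,
$$TR_{t'}^{-1}T\preceq(I-Y)^2+(2+\gamma)(Y-\tfrac12Y^2)\preceq I+\gamma Y.$$
Thus $R_{t'}^{-1/2}T(I+\gamma Y)^{-1/2}$ has norm at most $1$, and so does its transpose. This gives $T(I+\gamma Y)^{-1}T\preceq R_{t'}$. Since $S_\tau\preceq R_{\gamma t}\preceq(I+\gamma Y)^{-1}$, we conclude that $T'\preceq R_{t'}$. The claim follows.

Define schedules recursively by
$$\mathcal S_0=(1),\qquad\mathcal S_{k+1}=(\mathcal S_k,\lfloor2t_k/9\rfloor,\mathcal S_k),$$
where $t_k$ is the number of iterations in $\mathcal S_k$ and intervals of length zero are omitted. By the claim, the product of the matrices $S_\tau$ along $\mathcal S_k$ is $t_k$-good.

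The schedule $\mathcal S_k$ has fewer than $2^{k+1}$ intervals. From $t_{k+1}\ge\frac{20}9t_k-\frac89$ we get $t_k\ge\frac3{11}(\frac{20}9)^k$. Take the first $k$ with $t_k\ge2\rho\kappa$. Then $R_{t_k}\preceq\frac12I$, so the product has norm at most $\frac12$. Finally, $t_k=O(\kappa)$ and $2^k=O(\kappa^{\ln2/\ln(20/9)})=O(\kappa^{0.87})$. ∎
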